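\documentclass{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\cube}{[0,1]^d}
\newcommand{\fa}{f^{(\alpha)}}
\newcommand{\fh}{\hat f^{(\alpha)}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\ind}{\mathbf{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\supF}{\sup_{f\in\cF}}
\newcommand{\Search}{\mathrm{Search}}

\begin{document}

\title{Exact minimax rates for sequential gradient-free minimization of derivatives, with and without a cost on the queries}
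\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the minimization of a $k$-th order partial derivative of a $\beta$-H\"older function on $[0,1]^d$ from $T$ noisy values of the function. For all $1\le k<\beta$ and $d\ge1$, we find the minimax error up to constants, jointly in $T$, in the confidence level, and in a budget on the regret paid at the query points. With no budget constraint, the minimax cumulative regret of the estimators is of order $T^{(\beta+d+k)/(2\beta+d)}$. This removes the logarithm from the upper bound of Paquier, Tsybakov, Portier and Kalan, and shows that their lower bound does not hold for sequential designs. In the bandit setting, where the estimators must be the query points, the same rate is attainable if and only if $\beta-k\le2$. Above this threshold the minimax rate is $T^{(2\beta+d-2)/(3\beta+d-k-2)}$. Such a polynomial gap does not exist for $k=0$. When the constraint $x\in[0,1]^d$ is inactive, the threshold moves to $\beta-k=3$. The upper bounds require only a finite noise variance and are attained with $O(T\log T)$ operations.
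\end{abstract}

\section{Introduction}

A learner has access to an unknown function $f:\cube\to\real$ through the observations
\begin{equation}\label{model}
Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,T,
\end{equation}
where the $\xi_i$ are noise variables and each query $X_i\in\cube$ may depend on the past. A multi-index $\alpha\in\mathbb N^d$ of order $k$ is given. After the $i$-th observation, the learner proposes an estimator $\hat z_i\in\cube$ of a minimizer of the partial derivative $\fa$. With the notation
\[
g_f(x):=\fa(x)-\min_{y\in\cube}\fa(y),
\]
we consider three measures of performance:
\[
S_{T,p}(f):=\big(\Exp_f[g_f(\hat z_T)^p]\big)^{1/p},\qquad
R_T(f):=\sum_{i=1}^T\Exp_f[g_f(\hat z_i)],\qquad
Q_T(f):=\sum_{i=1}^T\Exp_f[g_f(X_i)].
\]
The first is the simple regret in $L_p$, $p\ge1$. The usual simple regret is $S_{T,1}$, and $p=\log(1/\delta)$ corresponds to confidence $1-\delta$. The second is the cumulative regret of the estimators. We call the third the \emph{query regret}. It is the cost of the experiment when every query is an action that has to be paid for. In the bandit setting $\hat z_i=X_i$, and then $R_T=Q_T$.

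For $k=0$ and $\beta$-H\"older $f$, the exponents of these regrets are well understood. The case $\beta\le1$ goes back to \citet{kleinberg2004} and \citet{auer2007}. For general $\beta$ and $d$, \citet{wang2019} obtained the rate $T^{-\beta/(2\beta+d)}$ for the simple regret, and \citet{liu2021} obtained $T^{(\beta+d)/(2\beta+d)}$ in the bandit setting, both up to logarithms. So for $k=0$ the bandit constraint does not change the exponent. Under low smoothness it is also known that the logarithms can be removed, by running the MOSS algorithm of \citet{audibert2009} on a discretization of the domain. See \citet{hadiji2019}, and \citet{ma2026} for Mat\'ern classes of smoothness less than $2$.

The case $k\ge1$ is more recent. \citet{akhavan2026} treat strongly convex derivatives. The work closest to ours is \citet{paquier2026}, where $f$ is only assumed to be $\beta$-H\"older. Using an i.i.d.\ design and sub-Gaussian noise, they prove that
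\begin{equation}\label{eq:old}
S_{T,1}(f)\le C\Big(\frac{\log T}{T}\Big)^{\frac{\beta-k}{2\beta+d}},\qquad
R_T(f)\le C\,T^{\frac{\beta+d+k}{2\beta+d}}(\log T)^{\frac{\beta-k}{2\beta+d}}.
\end{equation}
They also state matching lower bounds for all sequential designs. The query regret of their procedure is linear in $T$.

For $k\ge1$, the bandit problem is a partial monitoring game, since the loss $\fa$ is not the observed function. Finite and linear games of this kind may have regret $T^{2/3}$ rather than $T^{1/2}$ \citep{bartok2014,kirschner2020}, and \citet{kirschner2023} give upper bounds for kernelized games. We are not aware of a published minimax rate for the bandit minimization of derivatives on H\"older classes.

Our results are as follows.
\begin{itemize}
\item We give a sequential strategy that satisfies \eqref{eq:old} without the logarithms, for all $0\le k<\beta$ and $d\ge1$, and we prove that the resulting rates are optimal. In particular, Theorem~3 of \citet{paquier2026} is not valid for sequential designs. Section~\ref{sec:lower} identifies the step of its proof that requires a passive design.

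\item For every $k\ge1$, we show that the minimax regret in the bandit setting is of exact order
\[
T^{\frac{\beta+d+k}{2\beta+d}}\quad\text{if }\beta-k\le2,\qquad\qquad
T^{\frac{2\beta+d-2}{3\beta+d-k-2}}\quad\text{if }\beta-k>2.
\]
In the first regime, \eqref{eq:old} is improved even under the constraint $\hat z_i=X_i$. In the second, this constraint has a polynomial price.

\item Both statements are endpoints of an exact trade-off. Let $k\ge1$ and $\kappa=\min(\beta-k,2)$, and let $B$ exceed a constant multiple of the bandit rate. Among the strategies with query regret at most $B$, the minimax value of $S_{T,p}$ is of order
\[
\min\Big\{1,\ \Big(\frac pT\Big)^{\frac{\beta-k}{2\beta+d}}+\Big(\frac pB\Big)^{\frac{\beta-k}{2\beta+d-\kappa}}\Big\},
\]
with constants that do not depend on $T$, $B$ or $p$. For functions such that the constraint $x\in\cube$ is inactive, the same holds with $\kappa=\min(\beta-k,3)$.

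\item The strategies need only a bounded conditional variance of the noise, and they use $O(T\log T)$ operations.
\end{itemize}

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:upper} describes the strategies and states the upper bounds, and Section~\ref{sec:poly} deals with their implementation. Section~\ref{sec:lower} contains the lower bounds and the resulting minimax rates. All proofs are in the appendices.

\section{Definitions and notation}\label{sec:def}

For a multi-index $\nu\in\mathbb N^d$ we write $|\nu|=\sum_j\nu_j$, $\nu!=\prod_j\nu_j!$ and $x^\nu=\prod_jx_j^{\nu_j}$, and $f^{(\nu)}$ is the corresponding partial derivative. The Euclidean norm and the associated operator norm are both denoted by $\|\cdot\|$, and $\ball(x,r)$ is a closed Euclidean ball. For a random variable $W$ we put $\|W\|_{L_q}=(\Exp|W|^q)^{1/q}$. We write $x_+=\max(x,0)$ and $\ind\{\cdot\}$ for the indicator.

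Throughout, $\beta>0$, $\ell$ is the integer such that $\ell<\beta\le\ell+1$, and $k=|\alpha|\le\ell$. The letters $c,C,C_1,\dots$ stand for positive constants that depend only on $\beta,d,L$ and on the noise parameters in Assumptions 1 and 2 below. Constants without an index may vary between occurrences. The relation $a\asymp b$ means $cb\le a\le Cb$.

\begin{Definition}[H\"older classes]\label{def:holder}
For $\Omega=\cube$ or $\Omega=\real^d$, and $f\in C^\ell(\Omega)$, let
\[
\|f\|_{\beta,\Omega}:=\max_{|\nu|\le\ell}\sup_{x\in\Omega}|f^{(\nu)}(x)|
+\max_{|\nu|=\ell}\ \sup_{x\ne y\in\Omega}\frac{|f^{(\nu)}(x)-f^{(\nu)}(y)|}{\|x-y\|^{\beta-\ell}}.
\]
The class $\Sigma(\beta,L)$ consists of all $f$ with $\|f\|_{\beta,\cube}\le L$. The subclass $\Sigma_\circ(\beta,L)$ consists of the restrictions to $\cube$ of the functions $f:\real^d\to\real$ such that $\|f\|_{\beta,\real^d}\le L$ and $\inf_{\real^d}\fa=\min_{\cube}\fa$.
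\end{Definition}

The class $\Sigma(\beta,L)$ is the one used by \citet{paquier2026}. The last condition in the definition of $\Sigma_\circ(\beta,L)$ says that the constraint $x\in\cube$ is inactive. It holds, for example, if $f$ is $1$-periodic in each variable or is supported in the cube.

We treat the two classes together. The symbol $\cF$ denotes either of them, and we set
\[
s:=\beta-k,\qquad
\kappa_0:=\begin{cases}2&\text{if }\cF=\Sigma(\beta,L),\\ 3&\text{if }\cF=\Sigma_\circ(\beta,L),\end{cases}
\qquad \kappa:=\min(s,\kappa_0).
\]
The rates are expressed in terms of
\begin{equation}\label{eq:psi}
\rho:=\frac{s}{2\beta+d},\qquad
\gamma:=\frac{s}{2\beta+d-\kappa},\qquad
\psi(T,B,p):=\min\Big\{1,\Big(\frac pT\Big)^{\rho}+\Big(\frac pB\Big)^{\gamma}\Big\},
\end{equation}
where $B\in(0,\infty]$. Note that $1/(1+\gamma)\ge1-\rho$, with equality if and only if $s\le\kappa_0$.

A \emph{strategy} chooses the points $X_i$ and $\hat z_i$ as measurable functions of the available observations and of auxiliary random variables. Each auxiliary variable is drawn independently of everything that precedes it. We denote by $\cG_{i-1}$ the $\sigma$-field generated by all observations and draws that precede $Y_i$. Thus $X_i$ is $\cG_{i-1}$-measurable.

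\section{Upper bound}\label{sec:upper}

The upper bounds hold under the following condition.

\begin{description}
\item[Assumption 1] For all $i$, almost surely, $\Exp[\xi_i\mid\cG_{i-1}]=0$ and $\Exp[\xi_i^2\mid\cG_{i-1}]\le\sigma^2$.
\end{description}

We divide the cube into cells of side $h$ and estimate $\fa$ on each cell by a polynomial. To reach the accuracy $h^s$ on one cell, we use about $h^{-2\beta}$ queries spread over that cell. Each of them may cost as much as the maximum of $g_f$ on the cell, while the quality of the cell is given by the minimum of $g_f$. Section~\ref{sec:cells} controls the estimation error and the discrepancy between these two values. Section~\ref{sec:regret} builds the strategies.

\subsection{Estimation error and cost on the cells}\label{sec:cells}

Let $1/h$ and $p$ be positive integers, and put $n_0:=\lceil h^{-2\beta}\rceil$. Let $\cA$ be the family of $h^{-d}$ closed cubes $A=a_A+[0,h]^d$ that tile $\cube$. Consider the grid
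\[
\cU:=\Big\{\frac1{\ell+2},\dots,\frac{\ell+1}{\ell+2}\Big\}^d,\qquad D:=|\cU|=(\ell+1)^d,
\]
and its Lagrange polynomials $(P_u)_{u\in\cU}$, which have degree $\ell$ in each variable.

A \emph{visit} to the cell $A$ consists of $p$ queries at each of the $D$ nodes $x_{A,u}=a_A+hu$. Let $Y_{A,u,j,r}$ be the $r$-th response at $x_{A,u}$ during the $j$-th visit, and let $[y]_b$ be the projection of $y$ on $[-b,b]$. After $n$ visits we estimate $\fa$ on $A$ by
\begin{equation}\label{eq:est}
\fh_{A,n}(x):=h^{-k}\sum_{u\in\cU}\bar Y_{A,u,n}\,P_u^{(\alpha)}\Big(\frac{x-a_A}{h}\Big),
\qquad
\bar Y_{A,u,n}:=\frac1{np}\sum_{j=1}^n\sum_{r=1}^p[Y_{A,u,j,r}]_{\sqrt j}.
\end{equation}
Truncation is a standard way to handle heavy tails in bandit problems \citep{bubeck2013,wei2020}.

\begin{Lemma}[Estimation error]\label{lem:est}
Let Assumption 1 hold and $f\in\Sigma(\beta,L)$. Suppose that each visited cell is chosen on the basis of the past. There are random variables $W_{A,n}\ge0$, $A\in\cA$, $n\ge1$, such that
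\begin{equation}\label{eq:err}
\sup_{x\in A}|\fh_{A,n}(x)-\fa(x)|\le C_1h^s(1+W_{A,n})
\end{equation}
whenever $A$ receives at least $n$ visits, and
\begin{equation}\label{eq:W}
\Big\|\max_{n\le j<2n}W_{A,j}\Big\|_{L_{4p}}\le C\sqrt{n_0/n}\qquad\text{for all }n\ge1.
\end{equation}
\end{Lemma}

The next result is deterministic, and it is where the thresholds $2$ and $3$ enter the upper bound. For $A\in\cA$ define
\[
m_A:=\min_Ag_f,\qquad M_A:=\max_Ag_f,\qquad e_A:=\big(M_A-(d+2)m_A\big)_+ .
\]

\begin{Lemma}[Total excess cost]\label{lem:geo}
For all $f\in\cF$ we have $\sum_{A\in\cA}e_A\le Ch^{\kappa-d}$.
\end{Lemma}

A single $e_A$ can be of order $h^{\kappa_0-1}$, however smooth $f$ is. The lemma shows that the average over the cells is nevertheless $O(h^\kappa)$.

\subsection{Upper bound for the regret}\label{sec:regret}

We select the cells optimistically. As in MOSS \citep{audibert2009}, the exploration bonus involves no union bound over the cells. Optimism alone is not sufficient here. It may spend most of the visits on the best cell, which may be one of the few cells with a large $e_A$. We therefore charge the visits at their estimated cost, and stop when the charges reach a fixed amount. The output is drawn with probabilities proportional to the charges. This is a cost-weighted form of the recommendation by the empirical distribution of plays \citep{bubeck2011}. For best arm identification with costs and finitely many arms, see \citet{kanarios2024}.

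Let $z^-_{A,n}$ and $z^+_{A,n}$ be measurably chosen points of $A$ such that
\begin{equation}\label{eq:approx}
\fh_{A,n}(z^-_{A,n})\le\min_A\fh_{A,n}+h^s,\qquad
\fh_{A,n}(z^+_{A,n})\ge\max_A\fh_{A,n}-h^s .
\end{equation}
The index and the charge of a cell $A$ that has received $n$ visits are
\begin{align*}
J_{A,n}&:=\fh_{A,n}(z^-_{A,n})-h^s(n_0/n)^{3/4},\\
w_{A,n}&:=\Big(h^\kappa+\big|\fh_{A,n}(z^+_{A,n})-\fh_{A,n}(z^-_{A,n})\big|\Big)\,\ind\{n\ge n_0\}.
\end{align*}

\paragraph{Procedure $\Search(h,p)$.}
Put $\Lambda:=n_0h^{\kappa-d}$ and visit every cell once. Then, in rounds $t=1,2,\dots$, do the following.
\begin{enumerate}
\item Select a cell $A_t$ with the smallest current index, breaking ties in a fixed order. Let $n_t$ be its current number of visits. Put $z_t:=z^-_{A_t,n_t}$ and $w_t:=w_{A_t,n_t}$.
\item If $w_1+\dots+w_t<\Lambda$, visit $A_t$ and go to the next round.
\item Otherwise stop, without visiting $A_t$. Draw $I\in\{1,\dots,t\}$ with probabilities proportional to $w_1,\dots,w_t$, and return $\hat z:=z_I$.
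\end{enumerate}
The procedure does not use the values of $L$ and $\sigma$.

\begin{Proposition}\label{prop:search}
Let Assumption 1 hold and $f\in\cF$. The number $\tau$ of queries made by $\Search(h,p)$ never exceeds $4Dp\,h^{-(2\beta+d)}$. Moreover,
\[
\|g_f(\hat z)\|_{L_p}\le Ch^s,\qquad
\Exp_f\Big[\sum_{i=1}^\tau g_f(X_i)\Big]\le C_2\,p\,h^{-(2\beta+d-\kappa)}.
\]
\end{Proposition}

Suitable choices of $h$ now give the upper bounds.

\begin{Theorem}[Regret upper bound]\label{th:upper}
Let Assumption 1 hold, $d\ge1$ and $0\le k<\beta$.
\begin{enumerate}
\item[(i)] Let $\theta_-:=1/(2\beta+d+s-\kappa)$ and $\theta_+:=1/(2\beta+d)$. For each $\theta\in[\theta_-,\theta_+]$ there is a strategy, not depending on the horizon, such that for all $T\ge1$ and $f\in\cF$,
\[
S_{T,1}(f)\le CT^{-s\theta},\qquad R_T(f)\le CT^{1-s\theta},\qquad Q_T(f)\le CT^{\theta(2\beta+d-\kappa)}.
\]
\item[(ii)] There is a constant $C_*$ with the following property. For all $T\ge1$, all real $p\ge1$ and all $B\in[C_*T^{1/(1+\gamma)},\infty]$, some strategy satisfies
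\[
\supF Q_T(f)\le B\qquad\text{and}\qquad\supF S_{T,p}(f)\le C\psi(T,B,p).
\]
\end{enumerate}
\end{Theorem}

The results of this section are proved in Appendix~\ref{app:A}.

The two endpoints in (i) deserve comment. With $\theta=\theta_+$ we obtain
\begin{equation}\label{eq:new}
S_{T,1}(f)\le CT^{-\frac{\beta-k}{2\beta+d}},\qquad
R_T(f)\le CT^{\frac{\beta+d+k}{2\beta+d}},\qquad
Q_T(f)\le CT^{1-\frac{\kappa}{2\beta+d}} .
\end{equation}
Thus one strategy improves both bounds in \eqref{eq:old} and has sublinear query regret. With $\theta=\theta_-$ we obtain $Q_T(f)\le CT^{1/(1+\gamma)}$, which is a bound for the bandit setting. The endpoints coincide exactly when $\beta-k\le\kappa_0$.

\section{Polynomial time algorithm}\label{sec:poly}

We count operations on real numbers. An arithmetic operation, a comparison, a power, a memory access and a uniform random draw each have unit cost. The only step of $\Search$ that needs attention is the computation of the points in \eqref{eq:approx}. It concerns a single polynomial, whose degree and number of variables do not depend on $T$.

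\begin{Proposition}\label{prop:poly}
Let $P$ be a polynomial in $d$ variables, of degree at most $\ell$ in each, with coefficients bounded by $R$ in absolute value. For any $\varepsilon>0$, a point $z\in\cube$ with $P(z)\le\min_{\cube}P+\varepsilon$ can be found in at most $C\log(2+R/\varepsilon)$ operations.
\end{Proposition}

\begin{Theorem}\label{th:poly}
The first $T$ steps of each strategy in Theorem~\ref{th:upper} can be carried out in at most $CT\log(2T)$ operations.
\end{Theorem}

The proofs are in Appendix~\ref{app:C}. Proposition~\ref{prop:poly} is a routine consequence of quantifier elimination, and its constant can be very large. One may instead minimize $P$ over a regular grid of mesh $c\varepsilon/R$. The total cost is then still polynomial in $T$, and the regret bounds are unchanged.

\section{Lower bound}\label{sec:lower}

Let $\KL$ denote the Kullback--Leibler divergence. We use the same noise condition as \citet{paquier2026}.

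\begin{description}
\item[Assumption 2] The $\xi_i$ have a common law, and $\xi_i$ is independent of $\cG_{i-1}$. There are $I_0,v_0>0$ such that the law $F_v$ of $\xi_1+v$ satisfies $\KL(F_0,F_v)\le I_0v^2$ for $|v|\le v_0$.
\end{description}

\begin{Theorem}[Lower bound under a budget]\label{th:lower}
Let Assumption 2 hold, $T\ge1$, $p\ge1$ and $B\in(0,\infty]$. Suppose that $k\ge1$ or $B=\infty$. Then every strategy with $\supF Q_T(f)\le B$ satisfies
\begin{equation}\label{eq:lbprob}
\supF\proba_f\big(g_f(\hat z_T)\ge c\,\psi(T,B,p)\big)>e^{-6p},
\end{equation}
as well as
\[
\supF S_{T,p}(f)\ge c\,\psi(T,B,p),\qquad \supF R_T(f)\ge c\,T\psi(T,B,1).
\]
Furthermore, if $k\ge1$, every strategy satisfies $\supF Q_T(f)\ge c\,T^{1/(1+\gamma)}$.
\end{Theorem}

The proof is in Appendix~\ref{app:B}. For $s>\kappa_0$ it rests on a fixed smooth function $f_0$ such that $g_{f_0}$ vanishes on a piece of a hyperplane. Away from this set, $g_{f_0}$ grows linearly if the set is a face of the cube, and quadratically if it is in the interior. Since $k\ge1$, we can lower the derivative on the hyperplane by a perturbation that is itself zero on the hyperplane. Queries on the hyperplane then carry no information, and informative queries must be paid for. No such perturbation exists for $k=0$.

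Theorems~\ref{th:upper} and~\ref{th:lower} together give the minimax rates.

\begin{Corollary}\label{cor:main}
Let Assumptions 1 and 2 hold, as they do for i.i.d.\ centered Gaussian noise. With the infima taken over all strategies, for $0\le k<\beta$,
\[
\inf\supF S_{T,p}(f)\asymp\min\Big\{1,\Big(\frac pT\Big)^{\frac{\beta-k}{2\beta+d}}\Big\},\qquad
\inf\supF R_T(f)\asymp T^{\frac{\beta+d+k}{2\beta+d}}.
\]
For $1\le k<\beta$, the minimax regret in the bandit setting is
\[
\inf\supF Q_T(f)\asymp T^{\frac{2\beta+d-\kappa}{3\beta+d-k-\kappa}},
\]
and for all $B\ge C_*T^{1/(1+\gamma)}$ and $p\ge1$,
\[
\inf\Big\{\supF S_{T,p}(f):\ \supF Q_T(f)\le B\Big\}\asymp\psi(T,B,p).
\]
\end{Corollary}

As $\beta\to\infty$, the exponent of the minimax cumulative regret tends to $1/2$, while the bandit exponent tends to $2/3$. On $\Sigma_\circ(\beta,L)$ with $d=k=1$, the bandit rate is exactly $T^{2/3}$ for all $\beta\ge4$. For $k\ge1$, Theorem~\ref{th:lower} also shows that each strategy in Theorem~\ref{th:upper}(i) has the smallest simple and cumulative regrets compatible with its bound on $Q_T$. In particular, if $\beta-k>\kappa_0$, no strategy is rate-optimal for both $R_T$ and $Q_T$. For $k=0$ and $\beta>\kappa_0$ we make no claim of optimality under a finite budget, and the bandit bound of \citet{liu2021} is then better than ours.

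The corollary has a version in probability. Let $\delta\le e^{-6}$. Use Markov's inequality in Theorem~\ref{th:upper}(ii) with $p=\log(1/\delta)$, and use \eqref{eq:lbprob} with $p=\log(1/\delta)/6$. In the cases covered by both theorems, the smallest error that can be guaranteed with probability $1-\delta$ is then of order $\psi(T,B,\log(1/\delta))$. So the simple regret rate in \eqref{eq:old} is the optimal sequential rate at confidence $1-1/T$, but not in expectation.

Finally, \eqref{eq:new} contradicts Theorem~3 of \citet{paquier2026} for Gaussian noise, and we explain why. The proof of that theorem applies Fano's lemma to bumps $f_j$ with disjoint supports. It bounds $\sum_j\Exp_{f_j}[f_j^2(X_i)]$ by $\sup_x\sum_jf_j^2(x)$. This is legitimate if the law of $X_i$ does not depend on $f$, and we do not dispute their rate for passive designs. Under a sequential design, each term is integrated against a different law, which may concentrate on the support of $f_j$. Sequential designs do therefore gain a logarithmic factor, as they do when an almost best arm is sought among finitely many \citep{evendar2002}.

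\appendix

\section{Proof of the upper bound}\label{app:A}

We fix $f$ and write $g=g_f$, $\Exp=\Exp_f$ and $\proba=\proba_f$. Note that $0\le g\le2L$ on the cube, and that $h^s\le h^\kappa$.

\paragraph{Proof of Theorem~\ref{th:upper}.}
(i) For $r=0,1,\dots$, let epoch $r$ consist of the times $2^r\le i<2^{r+1}$. If $2^r<4D$, query the origin throughout the epoch and put $\hat z^{(r)}=0$. Otherwise, let $1/h_r$ be the largest integer not exceeding $(2^r/(4D))^\theta$. Then $h_r\asymp2^{-r\theta}$. Also $4Dh_r^{-(2\beta+d)}\le2^r$, because $\theta\le\theta_+$. Hence $\Search(h_r,1)$, started afresh, terminates within the epoch. Call its output $\hat z^{(r)}$, and query this point until the epoch ends. At all times of epoch $r$, the estimator is $\hat z_i=\hat z^{(r-1)}$, with $\hat z^{(-1)}=0$.

Proposition~\ref{prop:search} and the bound $g\le2L$ give $\Exp g(\hat z^{(r)})\le C2^{-rs\theta}$ for all $r$. Thus $\Exp g(\hat z_i)\le Ci^{-s\theta}$. Since $s\theta\le\rho<1/2$, summation over $i$ gives the bound on $R_T$. The query regret of epoch $r$ is at most
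\[
C2^{r\theta(2\beta+d-\kappa)}+C2^{r(1-s\theta)}.
\]
As $\theta\ge\theta_-$, we have $\theta(2\beta+d-\kappa)\ge1-s\theta>1/2$. Summing over the epochs with $2^r\le T$ gives the bound on $Q_T$.

(ii) Replacing $p$ by $\lceil p\rceil\le2p$, we may assume that $p$ is an integer. By (i), the strategy with $\theta=\theta_-$ has query regret at most $C_3T^{1/(1+\gamma)}$ over any horizon not exceeding $T$. Put $C_*=2C_3$ and
\[
x:=\min\Big\{\Big(\frac{T}{4Dp}\Big)^{\frac1{2\beta+d}},\Big(\frac{B}{2C_2p}\Big)^{\frac1{2\beta+d-\kappa}}\Big\}.
\]
If $x<1$, then $\psi(T,B,p)\ge c$, and that strategy already has the required properties.

If $x\ge1$, let $1/h$ be the largest integer not exceeding $x$. Run $\Search(h,p)$ and take its output as $\hat z_T$. By Proposition~\ref{prop:search}, it makes $\tau\le T$ queries, its query regret is at most $B/2$, and $\|g(\hat z_T)\|_{L_p}\le Cx^{-s}\le C\psi(T,B,p)$. Choose the remaining $T-\tau$ queries by the strategy with $\theta=\theta_-$. Conditionally on $\{\tau=t\}\in\cG_t$, Assumption 1 still holds at all times after $t$. So these queries add at most $C_3T^{1/(1+\gamma)}\le B/2$ to the query regret. \hfill$\square$

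\paragraph{Proof of Proposition~\ref{prop:search}.}
Call round $t$ \emph{free} if $n_t<n_0$ and \emph{charged} otherwise. Each pair $(A,n)$ equals $(A_t,n_t)$ in at most one round. We write $W_t=W_{A_t,n_t}$. We first count the queries, then compare $z_t$ with a minimizer, and then bound the two regrets.

\medskip
{\it Number of queries.}
The initial visits and the free rounds account for at most $n_0$ visits per cell. A charged round has $w_t\ge h^\kappa$. The charges of all rounds that end with a visit sum to less than $\Lambda$. So fewer than $\Lambda h^{-\kappa}=n_0h^{-d}$ charged rounds end with a visit. It follows that $\tau\le2Dp\,n_0h^{-d}\le4Dp\,h^{-(2\beta+d)}$.

\medskip
{\it Control of the selected points.}
Let $x^*$ be a minimizer of $\fa$ on the cube, and let $A^*$ be a cell containing it. Define
\[
Z:=1+\sup_{n\ge1}\Big(W_{A^*,n}-1-C_1^{-1}(n_0/n)^{3/4}\Big)_+ .
\]
Split the supremum into the blocks $2^j\le n<2^{j+1}$, and put $y_j=n_02^{-j}$. For $w\ge0$ and $a>0$ we have $(w-a)_+\le w^4/a^3$. Together with \eqref{eq:W} and Minkowski's inequality, this gives
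\begin{equation}\label{eq:Z}
\|Z\|_{L_p}\le1+C\sum_{j\ge0}\frac{y_j^2}{(1+y_j^{3/4})^3}\le1+C\sum_{j\ge0}\min\big(y_j^2,y_j^{-1/4}\big)\le C.
\end{equation}
By \eqref{eq:err}, \eqref{eq:approx} and the definition of $Z$, every index that $A^*$ takes satisfies
\begin{align*}
J_{A^*,n}&\le\fa(x^*)+h^s+C_1h^s(1+W_{A^*,n})-h^s(n_0/n)^{3/4}\\
&\le\fa(x^*)+h^s+C_1h^s(1+Z).
\end{align*}
On the other hand,
\[
J_{A_t,n_t}\ge\fa(z_t)-C_1h^s(1+W_t)-h^s(n_0/n_t)^{3/4}.
\]
Since $A_t$ has the smallest index and $Z\ge1$, we obtain in every round
\begin{equation}\label{eq:opt}
g(z_t)\le Ch^s\big(Z+W_t+(n_0/n_t)^{3/4}\big).
\end{equation}
In a charged round this implies
\begin{equation}\label{eq:opt2}
g(z_t)\le C_4h^s\max(Z,W_t).
\end{equation}

We record three more facts. As $m_{A_t}\le g(z_t)$, in every round
\begin{equation}\label{eq:M}
M_{A_t}\le e_{A_t}+(d+2)g(z_t).
\end{equation}
In a charged round, \eqref{eq:err} and \eqref{eq:approx} yield
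\begin{equation}\label{eq:w}
\big|w_t-h^\kappa-(M_{A_t}-m_{A_t})\big|\le Ch^s(1+W_t).
\end{equation}
Finally, for $q\in\{1,p\}$ and every cell $A$, \eqref{eq:W} gives
\begin{equation}\label{eq:sumW}
\sum_{n\ge n_0}\Exp W_{A,n}^{4q}\le C^{4q}\sum_{n\ge n_0}(n_0/n)^2\le2C^{4q}n_0 .
\end{equation}

\medskip
{\it Control of the output.}
Consider a charged round in which $W_t>Z$, so that $W_t>1$. By \eqref{eq:w}, \eqref{eq:M} and \eqref{eq:opt2},
\[
w_t\le h^\kappa+e_{A_t}+Ch^sW_t\le C(h^\kappa+e_{A_t})W_t,
\]
and also $W_t^{p+1}\le W_t^{4p}$. Distinguishing the cases $W_t\le Z$ and $W_t>Z$ in \eqref{eq:opt2}, we see that in every charged round
\[
w_t\,g(z_t)^p\le(C_4h^s)^p\Big(w_tZ^p+C(h^\kappa+e_{A_t})W_t^{4p}\Big).
\]
Free rounds have $w_t=0$. The sum of all the charges, including the last one, is at least $\Lambda$. Therefore
\[
\Exp g(\hat z)^p=\Exp\Big[\frac{\sum_tw_t\,g(z_t)^p}{\sum_tw_t}\Big]
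\le(C_4h^s)^p\Big(\Exp Z^p+\frac C\Lambda\sum_{A\in\cA}(h^\kappa+e_A)\sum_{n\ge n_0}\Exp W_{A,n}^{4p}\Big).
\]
Lemma~\ref{lem:geo} gives $n_0\sum_A(h^\kappa+e_A)\le C\Lambda$. By \eqref{eq:Z} and \eqref{eq:sumW}, the right-hand side is at most $(Ch^s)^p$, as claimed.

\medskip
{\it Control of the query regret.}
A visit to $A$ contributes at most $Dp\,M_A$ to $\sum_ig(X_i)$. Since $\Lambda\le2h^{-(2\beta+d-\kappa)}$, it is enough to show that the sum of $M_A$ over all visits has expectation at most $C\Lambda$. We will use that $h^sn_0h^{-d}\le\Lambda$.

The initial visits contribute at most $2Lh^{-d}\le2L\Lambda$, because $n_0h^\kappa\ge h^{\kappa-2\beta}\ge1$.

By \eqref{eq:M} and \eqref{eq:opt}, the free rounds contribute at most
\[
\sum_{A\in\cA}\ \sum_{1\le n<n_0}\Big(e_A+Ch^s\big(Z+W_{A,n}+(n_0/n)^{3/4}\big)\Big).
\]
We have $\Exp Z\le C$, $\Exp W_{A,n}\le C(n_0/n)^{1/2}$ and $\sum_{n<n_0}(n_0/n)^{3/4}\le4n_0$. With Lemma~\ref{lem:geo}, the expectation of the last display is at most $C\Lambda$.

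In a charged round, \eqref{eq:w}, \eqref{eq:opt2} and the inequality $W_t\le Z+W_t^4$ give
\[
M_{A_t}\le g(z_t)+(M_{A_t}-m_{A_t})\le w_t+Ch^s(Z+W_t^4).
\]
Hence the charged rounds that end with a visit contribute at most
\[
\Lambda+Ch^sn_0h^{-d}Z+Ch^s\sum_{A\in\cA}\sum_{n\ge n_0}W_{A,n}^4 .
\]
By \eqref{eq:Z} and \eqref{eq:sumW}, this has expectation at most $C\Lambda$. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:est}.}
Put $W_{A,n}:=h^{-\beta}\max_u|\bar Y_{A,u,n}-f(x_{A,u})|$ if $A$ receives at least $n$ visits, and $W_{A,n}:=0$ otherwise.

\medskip
{\it Control of the bias.}
Fix $x\in A$, and let $\pi$ be the Taylor polynomial of $f$ of degree $\ell$ at $x$. Then $|f(x_{A,u})-\pi(x_{A,u})|\le Ch^\beta$ for all $u$. Lagrange interpolation reproduces $\pi$, so
\[
h^{-k}\sum_u\pi(x_{A,u})P_u^{(\alpha)}\Big(\frac{x-a_A}h\Big)=\pi^{(\alpha)}(x)=\fa(x).
\]
Subtracting this from \eqref{eq:est} gives \eqref{eq:err}, since the $P_u^{(\alpha)}$ are bounded on $\cube$.

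\medskip
{\it Control of the stochastic term.}
We use the inequality of \citet[Theorem 1.6]{freedman1975}: if martingale differences $\zeta_i$ satisfy $|\zeta_i|\le b$ and $\sum_i\Exp[\zeta_i^2\mid\cG_{i-1}]\le v$ almost surely, then for all $x>0$,
\[
\proba\Big(\sup_t\Big|\sum_{i\le t}\zeta_i\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2v+2bx}\Big).
\]
Fix $A$, $u$ and $n$, and put $V=L^2+\sigma^2$, so that $\Exp[Y_i^2\mid\cG_{i-1}]\le V$. If query $i$ is made at $x_{A,u}$ during the $j$-th visit to $A$, for some $j\le n$, let
\[
\zeta_i:=[Y_i]_{\sqrt j}-\Exp\big[[Y_i]_{\sqrt j}\mid\cG_{i-1}\big].
\]
Otherwise let $\zeta_i:=0$. Which case occurs, and the value of $j$, are determined by $\cG_{i-1}$. The inequality applies with $b=2\sqrt n$ and $v=Vnp$. Thus the variable $\Xi:=(p\sqrt n)^{-1}\sup_t|\sum_{i\le t}\zeta_i|$ satisfies
\[
\proba(\Xi>y)\le2\exp\Big(-\frac{py^2}{2V+4y}\Big)\le2e^{-py/6}\qquad\text{for }y\ge V.
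\]
Integration gives $\|\Xi\|_{L_{4p}}\le V+(6/p)\big(2\,(4p)!\big)^{1/(4p)}\le V+48$.

For a query as above, the truncation shifts the conditional mean by at most
\[
\Exp\big[(|Y_i|-\sqrt j)_+\mid\cG_{i-1}\big]\le V/\sqrt j.
\]
Over the first $n$ visits, these shifts sum to at most $2Vp\sqrt n$. So for every $j\le n$ such that $A$ receives at least $j$ visits,
\[
j\,|\bar Y_{A,u,j}-f(x_{A,u})|\le\sqrt n\,(\Xi+2V).
\]
Apply this with $2n$ in place of $n$ and sum over the $D$ nodes. As $h^{-\beta}\le\sqrt{n_0}$, we obtain \eqref{eq:W}. \hfill$\square$

\paragraph{Proof of Lemma~\ref{lem:geo}.}
Let $j$ be the integer with $j<\kappa\le j+1$. The derivatives of $g$ of order $j$ are $(\kappa-j)$-H\"older with constant $C$. If $\kappa=s$, this is part of Definition~\ref{def:holder}. If $\kappa<s$, then $\kappa$ is an integer and $k+\kappa\le\ell$, so the derivatives of $g$ of order $\kappa$ are bounded by $L$. For each cell $A$, fix $x_A\in A$ with $g(x_A)=m_A$.

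\medskip
{\it Case $\kappa\le1$.} Here $e_A\le M_A-m_A\le Ch^\kappa$ for every cell.

\medskip
{\it Case $1<\kappa\le2$.} Suppose that $A$ does not touch the boundary of the cube. For $y\in A$, the point $2x_A-y$ lies in $\cube$, where $g\ge0$. Since $\nabla g$ is $(\kappa-1)$-H\"older,
\[
g(y)\le g(y)+g(2x_A-y)\le2m_A+Ch^\kappa .
\]
So $e_A\le Ch^\kappa$. At most $2dh^{1-d}$ cells touch the boundary, and each has $e_A\le Ch$ because $g$ is Lipschitz. The total is at most $C(h^{\kappa-d}+h^{2-d})\le Ch^{\kappa-d}$.

\medskip
{\it Case $2<\kappa\le3$.} Now $\cF=\Sigma_\circ(\beta,L)$, so $g$ is defined and non-negative on $\real^d$. We localize to balls on which the Hessian is nearly constant, in the spirit of the decomposition of non-negative functions by \citet{fefferman1978}. Fix a constant $H>0$ such that
\[
\|\nabla^2g(x)\|\le H,\qquad\|\nabla^2g(x)-\nabla^2g(y)\|\le H\|x-y\|^{\kappa-2}\qquad\text{for all }x,y\in\real^d.
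\]
Put $\lambda_A=\|\nabla^2g(x_A)\|$. The reflection used above and Taylor's formula give
\begin{equation}\label{eq:g1}
M_A\le2m_A+dh^2\lambda_A+Ch^\kappa .
\end{equation}
The function $g$ is also non-negative at distance $h$ from $x_A$ in the direction $-\nabla g(x_A)$. Hence
\begin{equation}\label{eq:g2}
h\|\nabla g(x_A)\|\le m_A+h^2\lambda_A+Hh^\kappa .
\end{equation}
Define $r_A\in[0,1/3]$ by $H(3r_A)^{\kappa-2}=\lambda_A/2$. Then
\begin{equation}\label{eq:g3}
\|\nabla^2g(y)-\nabla^2g(x_A)\|\le\lambda_A/2\qquad\text{for }y\in\ball(x_A,3r_A).
\end{equation}
Call $A$ \emph{curved} if $h^2\lambda_A\ge m_A$ and $r_A\ge\sqrt d\,h$. Any other cell has $h^2\lambda_A\le m_A+Ch^\kappa$, and hence $e_A\le Ch^\kappa$ by \eqref{eq:g1}. For a curved cell, \eqref{eq:g1} gives $e_A\le dh^2\lambda_A+Ch^\kappa$. It remains to prove that
\begin{equation}\label{eq:g4}
\sum_{A\text{ curved}}\lambda_A\le Ch^{\kappa-2-d}.
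\end{equation}

A curved cell satisfies $Hh^\kappa\le h^2\lambda_A$ and $A\subset\ball(x_A,r_A)$. So \eqref{eq:g2} and \eqref{eq:g3} imply
\begin{equation}\label{eq:g5}
\|\nabla g(y)\|\le(3+2\sqrt d)\,h\lambda_A\qquad\text{for all }y\in A.
\end{equation}
Go through the curved cells by decreasing $r_A$, and keep a cell if its ball $\ball(x_A,r_A)$ is disjoint from the balls already kept. Let $\mathcal S$ be the set of kept cells. As in Vitali's covering lemma, every curved cell is contained in $\ball(x_A,3r_A)$ for some $A\in\mathcal S$. The kept balls are disjoint and lie in $[-1,2]^d$, so $\sum_{A\in\mathcal S}r_A^d\le C$.

Fix $A\in\mathcal S$ and a unit vector $v$ with $|v^\top\nabla^2g(x_A)v|=\lambda_A$. By \eqref{eq:g3}, each curved cell $A'\subset\ball(x_A,3r_A)$ has $\lambda_{A'}\le2\lambda_A$. By \eqref{eq:g5}, it is contained in
\[
E_A:=\big\{y\in\ball(x_A,3r_A):\ |v^\top\nabla g(y)|\le2(3+2\sqrt d)\,h\lambda_A\big\}.
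\]
Along any chord of $\ball(x_A,3r_A)$ parallel to $v$, the function $v^\top\nabla g$ is monotone, with slope at least $\lambda_A/2$ in absolute value, again by \eqref{eq:g3}. So each such chord meets $E_A$ in a set of length at most $Ch$. By Fubini's theorem, $E_A$ has volume at most $Ch\,r_A^{d-1}$. It therefore contains at most $C(r_A/h)^{d-1}$ cells. Since $\lambda_A=2H(3r_A)^{\kappa-2}$, $r_A\ge h$ and $\kappa\le3$, we conclude that
\[
\sum_{A'\text{ curved}}\lambda_{A'}\le C\sum_{A\in\mathcal S}\lambda_A\Big(\frac{r_A}h\Big)^{d-1}
\le Ch^{1-d}\sum_{A\in\mathcal S}r_A^{\kappa-3}\,r_A^d\le Ch^{\kappa-2-d}.
\]
This is \eqref{eq:g4}. \hfill$\square$

\section{Proof of the lower bound (Theorem~\ref{th:lower})}\label{app:B}

Fix a strategy with $\supF Q_T(f)\le B$. Let $\hat z$ be any point of $\cube$ computed from the $T$ observations and the auxiliary variables, possibly with an additional independent draw. We will show that
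\begin{equation}\label{eq:goal}
\supF\proba_f\big(g_f(\hat z)\ge c\,\psi(T,B,p)\big)>e^{-6p}.
\end{equation}
As is usual for bandit lower bounds \citep{auer2002}, all divergences are computed under one reference function.

\begin{Lemma}\label{lem:test}
Let $f_0,\dots,f_N\in\cF$, with $N\ge2$ and $|f_j-f_0|\le v_0$. Let $U_1,\dots,U_N$ be disjoint Borel sets such that $g_{f_j}\ge\Delta$ on $\cube\setminus U_j$ for $j\ge1$. Suppose that
\[
K:=\frac{I_0}{N}\sum_{i=1}^T\Exp_{f_0}\Big[\sum_{j=1}^N(f_j-f_0)^2(X_i)\Big]\le p .
\]
Then $\proba_{f_j}(g_{f_j}(\hat z)\ge\Delta)>e^{-6p}$ for some $j\ge1$.
\end{Lemma}

\begin{proof}
By the chain rule and Assumption 2,
\[
\KL(\proba_{f_0},\proba_{f_j})\le I_0\sum_{i=1}^T\Exp_{f_0}\big[(f_j-f_0)^2(X_i)\big].
\]
At most one $j$ has $\proba_{f_0}(\hat z\in U_j)>1/2$. There are at least $N/2$ other indices, so one of them has $\KL(\proba_{f_0},\proba_{f_j})\le2p$. For this $j$, put $\pi_0=\proba_{f_0}(\hat z\notin U_j)\ge1/2$ and $\pi_1=\proba_{f_j}(\hat z\notin U_j)$. The data processing inequality gives
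\[
2p\ge\pi_0\log\frac{\pi_0}{\pi_1}+(1-\pi_0)\log\frac{1-\pi_0}{1-\pi_1}\ge\frac12\log\frac1{\pi_1}-\log2 .
\]
Hence $\pi_1\ge e^{-4p}/4>e^{-6p}$.
\end{proof}

\paragraph{Construction of the perturbations.}
Let $\chi:\real^d\to[0,1]$ be a $C^\infty$ function with compact support in $(-1/2,1/2)^d$, equal to $1$ near the origin. Put $\phi(u):=-u^\alpha\chi(u)/\alpha!$. Then $|\phi|\le1$ and $\phi^{(\alpha)}(0)=-1$. For $y\in\cube$ and $0<h\le1$, let
\[
\phi_y(x):=a\,h^\beta\phi\Big(\frac{x-y}h\Big),\qquad U(y):=y+(-h/2,h/2)^d .
\]
In this appendix $1/h$ need not be an integer. By scaling, we can fix a constant $a\in(0,v_0]$ such that $\|\phi_y\|_{\beta,\real^d}\le L/2$ for all $y$ and $h$. The function $\phi_y$ is supported in $U(y)$, and $\phi_y^{(\alpha)}(y)=-ah^s$.

\paragraph{First family: bumps on a flat background.}
Let $h\le1/4$, and let $y_0,\dots,y_N$ be the points of a grid of mesh $h$ in $[1/4,3/4]^d$, with $N\ge\max(2,ch^{-d})$. Put $\bar\phi=\sup|\phi^{(\alpha)}|\ge1$ and
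\[
f_0:=\phi_{y_0}/(2\bar\phi),\qquad f_j:=f_0+\phi_{y_j},\qquad U_j:=U(y_j),\qquad j=1,\dots,N.
\]
These functions are supported inside the cube and belong to both classes. Outside $U_j$ we have $f_j^{(\alpha)}\ge-ah^s/2$, while $f_j^{(\alpha)}(y_j)=-ah^s$. So we may take $\Delta=ah^s/2$ in Lemma~\ref{lem:test}.

On each $U_j$ with $j\ge1$ we have $f_0^{(\alpha)}=0$, and hence $g_{f_0}\ge ah^s/(2\bar\phi)$. It follows that on the cube
\[
\sum_{j=1}^N(f_j-f_0)^2\le Ch^{2\beta}\min\big(1,h^{-s}g_{f_0}\big).
\]
Since $Q_T(f_0)\le B$, we get
\begin{equation}\label{eq:K1}
K\le C\min\big(Th^{2\beta+d},\ Bh^{2\beta+d-s}\big).
\end{equation}

\paragraph{Second family: bumps along a valley.}
Let $k\ge1$. After a permutation of the coordinates we may assume that $\alpha_1\ge1$. Then
\begin{equation}\label{eq:vanish}
|\phi(u)|\le|u_1| .
\end{equation}
Put $q=\kappa_0-1\in\{1,2\}$. We construct a function $f_0$ of H\"older norm at most $L/2$, a set $\Gamma\subset\cube$ on which $g_{f_0}=0$, and a constant $h_0$, such that for $h\le h_0$,
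\begin{equation}\label{eq:valley}
g_{f_0}(x)\ge c\,|x_1-y_1|^q\qquad\text{for all }y\in\Gamma,\ x\in U(y)\cap\cube .
\end{equation}
Here $x_1$ and $y_1$ denote first coordinates. In both constructions, $c_0>0$ is a constant small enough for the norm condition.

\medskip
{\it The class $\Sigma(\beta,L)$.}
Let $f_0$ be a polynomial with $f_0^{(\alpha)}(x)=c_0x_1(1-x_1)$, obtained by multiplying a fixed polynomial by $c_0$. Take $\Gamma=\{0,1\}\times[0,1]^{d-1}$ and $h_0=1$. Then \eqref{eq:valley} holds with $q=1$.

\medskip
{\it The class $\Sigma_\circ(\beta,L)$.}
Let $\eta=2^{-k-2}$ and $t_0=3\eta/2$. Choose $C^\infty$ functions $b_1,\dots,b_d:\real\to[0,1]$, with compact support in $(\eta,2\eta)$, such that for $|t-t_0|\le\eta/4$,
\[
b_1(t)=1-(t-t_0)^2,\qquad b_i(t)=1\quad(i\ge2).
\]
The convolution $H_i:=b_i*\ind_{[0,\eta]}*\ind_{[0,2\eta]}*\dots*\ind_{[0,2^k\eta]}$, in which the lengths of the intervals double, is smooth and has compact support in $(0,1)$. Using $(b*\ind_{[0,r]})'=b-b(\cdot-r)$ once for each of the $k+1$ intervals, we find
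\[
G_i:=H_i^{(k+1)}=\sum_{j=0}^{2^{k+1}-1}(-1)^{\omega(j)}\,b_i(\cdot-j\eta),
\]
where $\omega(j)$ is the sum of the binary digits of $j$. The translates have disjoint supports, so $|G_i|\le1$. The terms $j=0$ and $j=3$ have sign $+$. Define
\[
f_0(x):=-c_0\prod_{i=1}^dH_i^{(k+1-\alpha_i)}(x_i),\qquad
\Gamma:=\{t_0,t_0+3\eta\}\times[t_0-\eta/8,t_0+\eta/8]^{d-1},
\]
and $h_0:=\eta/4$. Then $f_0^{(\alpha)}(x)=-c_0\prod_iG_i(x_i)\ge-c_0$, with equality on $\Gamma$. For $y\in\Gamma$ and $x\in U(y)$ we have $g_{f_0}(x)=c_0(x_1-y_1)^2$. So \eqref{eq:valley} holds with $q=2$. Both $f_0$ and the functions $\phi_y$, $y\in\Gamma$, are supported inside the cube.

\medskip
In either case, for $h\le h_0$ the set $\Gamma$ contains $N\ge\max(2,ch^{1-d})$ points $y^{(1)},\dots,y^{(N)}$ such that the sets $U_j:=U(y^{(j)})$ are disjoint. Put $f_j:=f_0+\phi_{y^{(j)}}\in\cF$. As $y^{(j)}$ minimizes $f_0^{(\alpha)}$, we have $g_{f_j}\ge ah^s$ outside $U_j$. So we may again take $\Delta=ah^s/2$. For $x\in U_j\cap\cube$, \eqref{eq:vanish}, the inequality $q\le2$ and \eqref{eq:valley} give
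\[
(f_j-f_0)^2(x)\le a^2h^{2\beta}\Big|\frac{x_1-y^{(j)}_1}h\Big|^q\le Ch^{2\beta-q}g_{f_0}(x).
\]
Therefore
\begin{equation}\label{eq:K2}
K\le Ch^{d-1}h^{2\beta-q}\,Q_T(f_0)\le CBh^{2\beta+d-\kappa_0}.
\end{equation}

\paragraph{Conclusion.}
Take the first family with $h=c\min\{1,(p/T)^{1/(2\beta+d)}\}$, where $c$ is small. By \eqref{eq:K1} we have $K\le p$. So Lemma~\ref{lem:test} applies with $\Delta\ge c\min\{1,(p/T)^\rho\}$. This proves \eqref{eq:goal} if $B=\infty$.

Now let $B<\infty$ and $k\ge1$. Take $h=c\min\{1,(p/B)^{1/(2\beta+d-\kappa)}\}$. Use the first family if $\kappa=s$, and the second if $\kappa=\kappa_0<s$. By \eqref{eq:K1} or \eqref{eq:K2} we again have $K\le p$. So Lemma~\ref{lem:test} also applies with $\Delta\ge c\min\{1,(p/B)^\gamma\}$. The larger of the two values of $\Delta$ is at least $c\,\psi(T,B,p)$, which proves \eqref{eq:goal}.

It follows from \eqref{eq:goal} that
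\begin{equation}\label{eq:goal2}
\supF\big(\Exp_f[g_f(\hat z)^p]\big)^{1/p}\ge c\,\psi(T,B,p).
\end{equation}
The choice $\hat z=\hat z_T$ gives \eqref{eq:lbprob} and the bound on $S_{T,p}$. Next, let $I$ be uniform on $\{1,\dots,T\}$ and independent of everything else. With $p=1$ and $\hat z=\hat z_I$, the left-hand side of \eqref{eq:goal2} is $\supF R_T(f)/T$. This gives the bound on $R_T$.

Finally, let $k\ge1$, $p=1$ and $\hat z=X_I$. For every finite positive $B\ge\supF Q_T(f)$, \eqref{eq:goal2} yields
\[
B/T\ge c\min(1,B^{-\gamma}).
\]
So $B\ge cT$ or $B^{1+\gamma}\ge cT$. In both cases $B\ge cT^{1/(1+\gamma)}$. \hfill$\square$

\section{Proof of Theorem~\ref{th:poly} (the polynomial time algorithm)}\label{app:C}

\paragraph{Proof of Proposition~\ref{prop:poly}.}
By the Tarski--Seidenberg theorem \citep[Chapter 2]{basu2006}, every first-order formula over the reals with integer coefficients is equivalent to a finite Boolean combination of sign conditions on integer polynomials in its free variables. Apply this to the formula
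\[
\exists x\in\textstyle\prod_{i=1}^d[a_i,b_i]\quad\forall y\in\cube:\quad P(x)\le P(y).
\]
Its free variables are the $a_i$, the $b_i$ and the coefficients of $P$. The equivalent Boolean combination depends only on $d$ and $\ell$. So $C$ operations decide whether a given subcube of $\cube$ contains a global minimizer of $P$.

Start from $\cube$. Split the current cube into $2^d$ equal closed cubes, keep the first one that contains a global minimizer, and repeat. The polynomial $P$ is $CR$-Lipschitz on $\cube$. After $j$ steps, the center of the current cube is therefore optimal to within $CR2^{-j}$. It suffices to take $j$ of order $\log(2+R/\varepsilon)$. \hfill$\square$

\paragraph{Proof of Theorem~\ref{th:poly}.}
Every run of $\Search(h,p)$ that starts by time $T$ has $h^{-(2\beta+d)}\le T$. A visit to $A$ changes only the quantities attached to $A$, and the averages in \eqref{eq:est} are updated in $C$ operations per query.

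Since $|\bar Y_{A,u,n}|\le\sqrt n\le\sqrt T$, the coefficients of the polynomial $u\mapsto\fh_{A,n}(a_A+hu)$ are bounded by $R=Ch^{-k}\sqrt T$. With $\varepsilon=h^s$ we have $R/\varepsilon\le CT$. Proposition~\ref{prop:poly}, applied to this polynomial and to its negative, gives the points in \eqref{eq:approx} in $C\log(2T)$ operations.

We store the indices in a binary heap, so an update and a selection cost $C\log(2T)$ operations. The final draw of a run takes a number of operations linear in its number of rounds. There are at most $T$ visits by time $T$, and the result follows. \hfill$\square$

\end{document}
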